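# Global optimization of constrained risk parity: optimal convex models and a sharp threshold for second-order least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well risk parity can be approached in polynomial time when the portfolio is subject to linear constraints. For every continuous separable loss on the relative risk contributions, a scalar inequality decides whether a given approximation guarantee is attainable. If the inequality holds, one convex program attains the guarantee. If it fails, attaining the guarantee is NP-hard. The power divergence of order $\alpha$ can be minimized exactly for $\alpha\le 1/2$. For all larger $\alpha$, one second-order cone program achieves the essentially optimal ratios $\alpha/(1-\alpha)$, $O(\log n)$ and $O(n^{\alpha-1})$, for $\alpha<1$, $\alpha=1$ and $\alpha>1$, respectively. We then consider the quartic least-squares model, to which local methods are usually applied. It is NP-hard to approximate within $n^{1-\epsilon}$, even with box constraints. However, it can be solved globally when the optimal risk contributions differ by a factor bounded below 3, and the constant 3 is sharp.

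**Keywords:** Risk parity, quartic optimization, hidden convexity, second-order cone programming, hardness of approximation.

## 1 Introduction

A system of quadratic equations that is easy to solve on its own may have no solution in a prescribed convex set. One then looks for the feasible point that comes closest to solving it. We study this problem for the risk parity equations

$$r_1(x)=\dots=r_n(x),\qquad r_i(x)=x_i(\Sigma x)_i,\qquad x\in\mathcal X. \tag{1.1}$$

Here $\Sigma\succ0$ is a covariance matrix, $r_i(x)$ is the risk contribution of asset $i$, and $\mathcal X$ is a polytope in the unit simplex. We speak of a *box instance* if $\mathcal X=\{x: a\le x\le b,\ e^Tx=1\}$, where $a\ge0$ and $e$ is the vector of ones. On the whole simplex, (1.1) has a unique solution, which can be found by convex optimization [11]. Constraints often exclude this solution, and the following two models are then natural.

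**Example 1.1. Least-squares model.** Bai, Scheinberg and Tütüncü [3] consider

$$\min_{x\in\mathcal X,\ \theta}\ F(x,\theta)=\sum_{i=1}^n (r_i(x)-\theta)^2+q(x). \tag{1.2}$$

We take the regularizer $q$ to be a convex quadratic, possibly zero. The optimal $\theta$ is $\theta(x)=x^T\Sigma x/n$, and we write $F(x)=F(x,\theta(x))$.

**Example 1.2. General loss model.** The relative contributions $\rho_i(x)=r_i(x)/\theta(x)$ have mean one. A *loss* is any continuous function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(1)=0$. It defines the problem

$$\Phi^*=\min_{x\in\mathcal X_+}\Phi(x),\qquad \Phi(x)=\frac1n\sum_{i=1}^n\phi(\rho_i(x)),\qquad \mathcal X_+=\{x\in\mathcal X:\Sigma x\ge0\}. \tag{1.3}$$

The set $\mathcal X_+$ contains every feasible portfolio with positive risk contributions. It equals $\mathcal X$ when the covariances are nonnegative. Standard losses are $|r-1|$ and the power divergences

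$$\phi_\alpha(r)=\frac{r^\alpha-1-\alpha(r-1)}{\alpha(\alpha-1)}\quad(\alpha>0,\ \alpha\neq1),\qquad \phi_1(r)=r\log r-r+1 .$$

The case $\alpha=1$ maximizes the entropy of the risk shares, and $\alpha=2$ is scale-free least squares.

Bai and Scheinberg [2] analyze alternating direction methods that find stationary points of (1.2). They observe global optimality in experiments and confirm it on small instances by sum-of-squares (SOS) relaxations. The method of Feng and Palomar [7] also guarantees stationarity. Another approach adds constraints to the convex logarithmic formulation [8, 15], but its objective does not measure the distance of the risk contributions from parity. To our knowledge, the extent to which (1.2) and (1.3) can be solved globally has not been determined.

Our first result settles this question for (1.3). For every loss, one convex program achieves the best guarantee of the form $\Phi(x)\le\lambda\Phi^*+\mu$ that is possible in polynomial time, unless P = NP. For multiplicative guarantees, the lower bound already holds on box instances. Table 1.1 gives the consequences for the standard losses. Its three middle rows are attained by the same portfolio, the maximizer of $\sum_i\sqrt{\rho_i(x)}$.

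Table 1.1: *Best polynomial-time approximation ratios for (1.3), assuming P ≠ NP.*

| Loss | Ratio |
|---|---|
| $\phi_\alpha$, $0<\alpha\le1/2$ | $1$ |
| $\phi_\alpha$, $1/2<\alpha<1$ | $\alpha/(1-\alpha)$ |
| $\phi_1$ | $\Theta(\log n)$ |
| $\phi_\alpha$, $\alpha>1$ | $n^{\alpha-1-o(1)}$ |
| $\lvert r-1\rvert$ | $2$ |

Our second result locates the onset of hardness in (1.2). Define the *imbalance* of a portfolio as $\max_i r_i/\min_i r_i$ if all contributions are positive, and as $\infty$ otherwise. Suppose that a global minimizer has imbalance at most $\kappa$. For $\kappa<3$ the problem has a fully polynomial additive approximation scheme, for every covariance matrix and every polytope. For every $\kappa>3$ it is NP-hard, even approximately. In the scale-free model, a stationary point with imbalance at most $3/2$ is automatically a global minimizer on $\mathcal X_+$. This constant is also sharp.

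The closest earlier work on the convex side is that of Mausser and Romanko [12]. They compute the parity portfolio by writing a common lower bound on the $r_i$ as second-order cone constraints. Lemma 2.1 uses their device with a separate bound for each asset. Two-prover games were used to prove hardness of continuous problems by Bellare and Rogaway [5]; see also Brieden [6] on norm maximization. Our indexing of assets is borrowed from the long code [4]. The optimality of one kind of relaxation for a whole family of problems is in the spirit of Raghavendra's theorem [13], although we assume only P ≠ NP.

Section 2 introduces the convex models, and Section 3 selects the best one for a given loss. Section 4 proves the matching lower bounds. Section 5 derives Table 1.1, Section 6 treats the least-squares threshold, and Section 7 concludes.

## 2 Convex structure of the risk contributions

### 2.1 Notations and preliminaries

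All instances have rational data, and we assume $\mathcal X_+\ne\emptyset$. We write $[m]=\{1,\dots,m\}$ and $u_+=\max(u,0)$. Two cases are *NP-hard to distinguish* if a polynomial-time reduction maps satisfiable Boolean formulas to the first case and unsatisfiable ones to the second.

The explicit convex programs below can be solved to additive accuracy $\epsilon$ in time polynomial in their size and $\log(1/\epsilon)$. For this one applies the ellipsoid method in the affine hull of the feasible set [9]. Approximation ratios are stated for exact solutions of these programs.

On the cone $\mathcal C=\{x:x\ge0,\ \Sigma x\ge0\}$, put $t_i(x)=\sqrt{r_i(x)}$. Our algorithms rest on two facts.

- **Concavity of each root.** The function $t_i$ is concave on $\mathcal C$, since it is the geometric mean of two nonnegative linear functions.
- **Convexity of the total.** The function $\sum_i t_i(x)^2=x^T\Sigma x$ is convex.

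### 2.2 A family of convex models

Let $\mathcal H$ be the set of continuous, convex, nonincreasing functions on $[0,\infty)$. For $h\in\mathcal H$, define

$$H(x)=\frac1n\sum_{i=1}^n h\big(\sqrt{\rho_i(x)}\big).$$

**Lemma 2.1.** *Minimizing $H$ over $\mathcal X_+$ is equivalent to the convex program*

$$\begin{array}{ll}\min_{y,u}&\frac1n\sum_i h(u_i)\\ \text{s.t.}& y\in\operatorname{cone}(\mathcal X_+),\quad y^T\Sigma y\le n,\\ &u_i\ge0,\quad u_i^2\le y_i(\Sigma y)_i,\quad i\in[n].\end{array}\tag{2.1}$$

*Proof.* Given $x\in\mathcal X_+$, the point $y=x/\sqrt{\theta(x)}$, $u_i=\sqrt{\rho_i(x)}$ is feasible and has value $H(x)$. Conversely, let $(y,u)$ be feasible, with $y=cx$, $c\ge0$ and $x\in\mathcal X_+$. Then $c^2\theta(x)\le1$, so $u_i\le\sqrt{\rho_i(x)}$. Since $h$ is nonincreasing, $H(x)\le\frac1n\sum_i h(u_i)$. □

**Example 2.1.** For $h(t)=2-2t$ we have $H(x)=\frac1n\sum_i(\sqrt{\rho_i(x)}-1)^2$, the squared Hellinger distance from parity. Then (2.1) is a second-order cone program. We call a minimizer a *Hellinger portfolio*.

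## 3 The best convex model for a given loss

A pair $(S,T)$ of nonnegative random variables, each taking finitely many values, is *admissible* if

$$\mathbb E S^2=\mathbb E T^2=1,\qquad \mathbb E[T\mid S]\le S .$$

Informally, $T^2$ describes the relative contributions of a good portfolio, and $S^2$ describes what may result when such portfolios are averaged. For a loss $\phi$ and constants $\lambda\ge1$, $\mu\ge0$, consider the condition

$$\mathbb E\phi(S^2)\le\lambda\,\mathbb E\phi(T^2)+\mu\qquad\text{for all admissible }(S,T). \tag{3.1}$$

It involves neither the dimension nor the problem data.

**Lemma 3.1.** *If (3.1) holds, there are $\beta,\gamma\in\mathbb R$ and $h\in\mathcal H$ such that, for all $t\ge0$,*

$$\phi(t^2)+\beta(t^2-1)-\mu\ \le\ h(t)\ \le\ \lambda\phi(t^2)+\gamma(t^2-1). \tag{3.2}$$

*Proof.* Let $\Psi(u,v)$ be the supremum of $\mathbb E\phi(S^2)-\lambda\mathbb E\phi(T^2)$ over finitely supported nonnegative pairs with

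$$\mathbb E[T\mid S]\le S,\qquad \mathbb ES^2=1+u,\qquad \mathbb ET^2=1+v.$$

The first condition says that $\mathbb E[(S-T)1_{S=s}]\ge0$ for every $s$. It is preserved by mixtures of joint laws, so $\Psi$ is concave.

Such pairs exist for all $u,v>-1$. Indeed, take $S$ constant, and let $T$ be nonzero only on an event of sufficiently small probability. Thus the origin is interior to the domain of $\Psi$. Since $\Psi(0,0)\le\mu$, there is a supergradient at the origin, and hence $\Psi(u,v)\le\mu-\beta u+\gamma v$ for some $\beta,\gamma$.

Let $\psi(t)$ denote the right-hand side of (3.2). Taking $S\equiv s$, we obtain

$$\phi(s^2)+\beta(s^2-1)-\mu\le\mathbb E\psi(T)\qquad\text{whenever }\mathbb ET\le s.$$

Define $h(s)=\inf\{\mathbb E\psi(T):\mathbb ET\le s\}$, over finitely supported $T\ge0$. The last inequality gives the lower bound in (3.2), and $T\equiv s$ gives the upper bound. The function $h$ is nonincreasing, and mixing shows that it is convex. Finally, replace $h(0)$ by $\lim_{s\downarrow0}h(s)$. This preserves (3.2), because both bounds are continuous. □

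**Theorem 3.1.** *Suppose that (3.1) holds. There is an $h\in\mathcal H$, depending only on $\phi,\lambda,\mu$, such that on every instance the portfolio $\hat x$ obtained from (2.1) satisfies*

$$\Phi(\hat x)\le\lambda\Phi^*+\mu .$$

*For each fixed $\epsilon>0$, a portfolio in $\mathcal X_+$ of value at most $\lambda\Phi^*+\mu+\epsilon$ can be computed in polynomial time by one second-order cone program.*

*Proof.* Average (3.2) over $t=\sqrt{\rho_i(x)}$. The terms containing $\beta$ and $\gamma$ vanish, which leaves

$$\Phi(x)-\mu\le H(x)\le\lambda\Phi(x).$$

The first claim now follows from Lemma 2.1.

For the second claim, note that $h$ is bounded above by $h(0)$ and below by a supporting line. Choose finitely many supporting lines, including this one, whose maximum approximates $h$ uniformly on a large interval. Outside the interval the error grows at most linearly. After rounding, we obtain a piecewise linear $\tilde h\in\mathcal H$ with rational coefficients and $|h(t)-\tilde h(t)|\le\epsilon(1+t^2)/5$ for all $t\geq0$. This function does not depend on the instance. Replacing $h$ by $\tilde h$ changes $H$ by at most $2\epsilon/5$ and makes (2.1) a second-order cone program, which we solve to accuracy $\epsilon/5$. □

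## 4 Matching lower bounds

We now show that every violation of (3.1) produces hard instances. In the constructions, weights may sum to any positive constant $w$. Dividing the weights by $w$ and multiplying $\Sigma$ by $w^2$ restores the unit budget and preserves all risk contributions.

### 4.1 Embedding Label Cover in a covariance matrix

A Label Cover instance consists of a bipartite graph $(U,V,E)$, in which all vertices of $V$ have the same degree, and maps $\pi_{uv}:[L]\to[L]$ for $uv\in E$. A labeling $\ell:U\cup V\to[L]$ satisfies the edge $uv$ if $\pi_{uv}(\ell_u)=\ell_v$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem 4.1** ([1, 14]). *For every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta$ of the edges.*

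A *seed* is an array of pairs of positive rationals $(\xi_{k\omega},\eta_{k\omega})$, $k\in[K]$, $\omega\in[m]$, such that

$$\mathbb E\,\xi\eta>\mathbb E\,\bar\xi\bar\eta. \tag{4.1}$$

Here $(k,\omega)$ is uniform, and $\bar\xi_k,\bar\eta_k$ are the averages over $\omega$. We write $\operatorname{Var}_k$ for the variance over $\omega$ with $k$ fixed.

**Lemma 4.1.** *Fix $m$ and rationals $\delta,\epsilon\in(0,1)$. From a seed and a Boolean formula one can construct, in polynomial time, a matrix $\Sigma\succ0$ and a nonempty polytope*

$$Q=\{z\in Z: Cz=f\}$$

*on which $e^Tz$ is constant, where $Z$ is a box in the positive orthant. There are $N$ main assets, divided equally among $K$ types, and at most $\epsilon N$ label assets. The ratio $N/K$ is polynomially bounded in the size of the formula. The matrix $C$ has $J$ rows, with $N\le J\le(1+\epsilon)N$. Moreover:*

1. *For $z\in Q$ and a main asset $i$ of type $k$, the point $(z_i,(\Sigma z)_i)$ lies in the convex hull of the points $(\xi_{k\omega},\eta_{k\omega})$, $\omega\in[m]$. For a label asset, $(\Sigma z)_i=z_i\in[1,1+\epsilon]$.*
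2. *If the formula is satisfiable, then for some $z\in Q$ the empirical distribution of the main risk contributions is exactly that of $\xi\eta$.*
3. *If it is unsatisfiable, then for every $z\in Q$ and every $k$, the averages over assets of type $k$ satisfy*
$$\operatorname{avg}_i(z_i-\bar\xi_k)^2\le\delta\operatorname{Var}_k\xi,\qquad \operatorname{avg}_i((\Sigma z)_i-\bar\eta_k)^2\le\delta\operatorname{Var}_k\eta.$$

*Proof.* Apply Theorem 4.1. Let $P$ be the polytope of families $p=(p_w)_{w\in U\cup V}$ of probability vectors on $[L]$ such that

$$p_{v\ell}=\sum_{\ell':\,\pi_{uv}(\ell')=\ell}p_{u\ell'}\qquad(uv\in E,\ \ell\in[L]).$$

A labeling that satisfies all edges gives a 0–1 point of $P$. Conversely, take $p\in P$ and draw the labels independently from the vectors $p_w$. The edge $uv$ is satisfied with probability $\|p_v\|^2$. Thus, in the unsatisfiable case,

$$\frac1{|V|}\sum_{v\in V}\|p_v\|^2\le\delta\qquad\text{for all }p\in P. \tag{4.2}$$

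If $P$ is empty, which can be tested by linear programming, the formula is unsatisfiable. We then replace $P$ by $\{0\}$, so that (4.2) still holds.

Create $R$ main assets for every triple $(v,k,g)\in V\times[K]\times[m]^L$, where $k$ is the type. Let the vectors $\bar x$ and $\bar s$ have entries $\bar\xi_k$ and $\bar\eta_k$ at these assets. Define matrices $A$ and $B$ with columns indexed by $V\times[L]$. In a row belonging to $(v,k,g)$, their entries in column $(v,\ell)$ are

$$\xi_{k,g(\ell)}-\bar\xi_k\qquad\text{and}\qquad\eta_{k,g(\ell)}-\bar\eta_k,$$

respectively. Entries in the columns of other vertices are zero. The coordinates of a uniform $g$ are independent, and therefore

$$A^Te=A^T\bar s=B^T\bar x=0,\qquad B^TA=\Gamma I,\qquad \Gamma=\frac N{|V|}\big(\mathbb E\xi\eta-\mathbb E\bar\xi\bar\eta\big)>0. \tag{4.3}$$

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $\bar x$ and the columns of $A$. Set

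$$\Sigma_0=\frac{\bar s\bar s^T}{\bar s^T\bar x}+\frac{BB^T}{\Gamma}+\Pi .$$

By (4.3), $\Sigma_0\bar x=\bar s$ and $\Sigma_0A=B$. Each summand is positive semidefinite. If $y^T\Sigma_0y=0$, then $\Pi y=0$, so $y=c\bar x+Au$. The equations $\bar s^Ty=0$ and $B^Ty=0$ then give $c=0$ and $u=0$. Hence $\Sigma_0\succ0$.

Add one label asset for each coordinate of $p$. With $p_V=(p_v)_{v\in V}$, put

$$\Sigma=\Sigma_0\oplus I,\qquad Q=\{(\bar x+Ap_V,\ e+\epsilon p):p\in P\}.$$

The main block of $\Sigma z$ is $\bar s+Bp_V$. Claims 1 and 2 follow directly. In claim 3, the two averages equal the left-hand side of (4.2) multiplied by $\operatorname{Var}_k\xi$ and $\operatorname{Var}_k\eta$, respectively.

The total weight is constant because $A^Te=0$ and $e^Tp$ is constant on $P$. Let $Z$ restrict main weights to $[\min\xi,\max\xi]$ and label weights to $[1,1+\epsilon]$. Within $Z$, the set $Q$ is described by $N$ equations for the main weights together with the equations of $P$. A polynomially large $R$ gives the stated counts. □

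### 4.2 Reduction to box constraints

The equations $Cz=f$ can be encoded in the covariance matrix.

**Lemma 4.2.** *By adding $2J$ assets, one can convert the instance of Lemma 4.1 in polynomial time into a box instance with the following properties.*

1. *Each $z\in Q$ extends to a point of $\mathcal X_+$ at which the old contributions are unchanged and the new ones equal $1$.*
2. *At every feasible point, the new contributions have mean $1$.*
3. *At every point of $\mathcal X_+$, each old contribution is within $\epsilon$ of its value at some common point $z'\in Q$.*
4. *The conclusion of 3 also holds at every global minimizer of (1.2) with $q=0$. At such a minimizer, each new contribution is within $\epsilon$ of $1$.*

*Proof.* Denote the new weights by $w^+,w^-\in\mathbb R^J$, and put $d=w^+-w^-$. Define the new covariance matrix by the quadratic form

$$z^T\Sigma z+\|w^+\|^2+\|w^-\|^2+2M\sum_{j=1}^J d_j\Big((Cz)_j-f_j\frac{w_j^++w_j^-}2\Big)+M'\|d\|^2 .$$

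For $y=(z,w^+,w^-)$, the first three terms are at least $c_1\|y\|^2$, and the fourth is at least $-2Mc_2\|d\|\|y\|$. The constants $c_1,c_2>0$ are computable and have polynomial bit length. The form is therefore positive definite once $M'>M^2c_2^2/c_1$.

Impose the bounds $z\in Z$ and $w^\pm=e$, and fix the total weight at the value it takes for $z\in Q$. At a feasible point, the old contributions are $z_i(\Sigma z)_i$ and the new ones are

$$1\pm M(Cz-f)_j .$$

This proves claims 1 and 2. It also shows that

$$F=F_0(z)+2M^2\|Cz-f\|^2,$$

where $F_0$ is the least-squares value obtained by setting all new contributions to $1$. The polynomial $F_0$ does not depend on $M$ or $M'$.

By Hoffman's bound [10], each $z\in Z$ has a point $z'\in Q$ within distance $c_3\|Cz-f\|$, where $c_3$ can be chosen with polynomial bit length [16, Chapter 10]. Lipschitz constants on $Z$ for $F_0$ and for the old contributions also have polynomial bit length. We can thus compute $\Lambda\ge1$ such that

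$$\|r(z)-r(z')\|_\infty\le\Lambda\|Cz-f\|,\qquad |F_0(z)-F_0(z')|\le\Lambda\|Cz-f\|.$$

Take $M=\Lambda J/\epsilon$. On $\mathcal X_+$ we have $M\|Cz-f\|\le\sqrt J$, which gives claim 3. At a global minimizer of $F$, comparison with the extension of $z'$ gives $2M^2\|Cz-f\|^2\le\Lambda\|Cz-f\|$. Hence $M\|Cz-f\|\le\epsilon$, and claim 4 follows. □

### 4.3 Optimality of the convex models

**Lemma 4.3.** *For every admissible pair $(S,T)$ there is a sequence of seeds for which $\xi\eta$ and $\bar\xi\bar\eta$ are uniformly bounded and converge in distribution to $T^2$ and $S^2$, respectively.*

*Proof.* Let $\chi,\chi'$ be fair signs, independent of each other and of $(S,T)$. For $\sigma,\zeta\in(0,1)$, put

$$S'=S+\zeta,\qquad T'=(T+\zeta)(1+\sigma\chi).$$

Then $0<\mathbb E[T'\mid S]\le S'$. Also $\mathbb ET'^2>\mathbb ES'^2$ if $\zeta$ is small enough in terms of $\sigma$. For each value of $S$, choose $a\ge1$ with

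$$\frac{a+a^{-1}}2=\frac{S'}{\mathbb E[T'\mid S]},$$

and set $\xi=T'a^{\chi'}$ and $\eta=T'a^{-\chi'}$. Use the values of $S$ as types. Then $\xi\eta=T'^2$ and $\bar\xi=\bar\eta=S'$, so (4.1) holds.

An arbitrarily small perturbation makes all values and probabilities rational and preserves this strict inequality. Repeating types and outcomes then makes the probabilities uniform. Finally, let $\sigma$, $\zeta$ and the perturbation tend to zero. □

**Theorem 4.2.** *Suppose that (3.1) fails. Then there are constants $c,c'$ with $c'>\lambda c+\mu$ such that it is NP-hard to distinguish $\Phi^*\le c$ from $\Phi^*\ge c'$. If $\mu=0$, this holds for box instances.*

*Proof.* Take a pair that violates (3.1), and the corresponding seeds from Lemma 4.3.

Fix one seed and apply Lemma 4.1 with $\mathcal X=Q$. By claim 1 of that lemma, $\mathcal X_+=Q$, and all contributions lie in a compact subinterval of $(0,\infty)$ that depends only on the seed. In the unsatisfiable case, claim 3 and the Cauchy–Schwarz inequality give

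$$\operatorname{avg}_{i\text{ main}}\big|r_i(z)-\bar\xi_{k(i)}\bar\eta_{k(i)}\big|=O(\sqrt\delta)\qquad\text{for all }z\in Q, \tag{4.4}$$

where $k(i)$ is the type of asset $i$. Since $\phi$ is uniformly continuous on compact sets, the satisfiable and unsatisfiable cases give, respectively,

$$\Phi^*\le\mathbb E\phi\Big(\frac{\xi\eta}{\mathbb E\xi\eta}\Big)+o(1),\qquad \Phi^*\ge\mathbb E\phi\Big(\frac{\bar\xi\bar\eta}{\mathbb E\bar\xi\bar\eta}\Big)-o(1).$$

The errors tend to zero with $\delta$ and $\epsilon$, uniformly in the formula. Along the sequence of seeds, the two expectations tend to $\mathbb E\phi(T^2)$ and $\mathbb E\phi(S^2)$. Choosing first the seed and then $\delta,\epsilon$ proves the first assertion.

For box instances, apply Lemma 4.2. The main assets now form a fraction $1/3+o(1)$ of all assets. Put $\theta_1=(\mathbb E\xi\eta+2)/3$ and $\theta_0=(\mathbb E\bar\xi\bar\eta+2)/3$. The two bounds become

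$$\Phi^*\le\tfrac13\mathbb E\phi(\xi\eta/\theta_1)+\tfrac23\phi(1/\theta_1)+o(1),\qquad \Phi^*\ge\tfrac13\mathbb E\phi(\bar\xi\bar\eta/\theta_0)-o(1),$$

where the second uses $\phi\ge0$. Along the sequence of seeds, $\theta_0,\theta_1\to1$. Since $\phi(1)=0$, the bounds tend to $\frac13\mathbb E\phi(T^2)$ and $\frac13\mathbb E\phi(S^2)$. For $\mu=0$, the common factor $1/3$ preserves the violation. □

Theorems 3.1 and 4.2 cover every loss and every guarantee $\lambda\Phi^*+\mu$. In particular, they identify all models that can be solved globally.

**Corollary 4.1.** *Assume P ≠ NP. Problem (1.3) can be solved in polynomial time to every fixed additive accuracy if and only if*

$$\phi(t^2)=h(t)+c\,t^2\qquad\text{for some }h\in\mathcal H,\ c\in\mathbb R.$$

*The same criterion holds for box instances.*

*Proof.* If $\phi$ has this form, conditional Jensen's inequality gives (3.1) with $\lambda=1$ and $\mu=0$, so Theorem 3.1 applies. Conversely, solvability on box instances forces this case of (3.1), by Theorem 4.2. Then (3.2) gives $\beta(t^2-1)\le\gamma(t^2-1)$ for all $t\geq0$. Hence $\beta=\gamma$, and both inequalities in (3.2) are equalities. □

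## 5 Application to the standard losses

**Theorem 5.1.** *The following algorithmic guarantees hold for all instances, and the hardness statements hold for box instances.*

1. *For $\phi_\alpha$ with $0<\alpha\le1/2$, program (2.1) with $h(t)=-t^{2\alpha}$ solves (1.3) exactly.*
2. *For $1/2<\alpha<1$, a Hellinger portfolio has approximation ratio $\alpha/(1-\alpha)$. Every smaller constant ratio is NP-hard.*
3. *For $\alpha=1$, it has ratio $O(\log n)$, and ratio $c\log n$ is NP-hard for some $c>0$. For $\alpha>1$, it has ratio $O(n^{\alpha-1})$, and ratio $n^{\alpha-1-\epsilon}$ is NP-hard for every $\epsilon>0$.*
4. *For $\phi(r)=|r-1|$, the choice $h(t)=(1-t)_+$ gives ratio $2$. Every smaller constant ratio is NP-hard.*
5. *Problem (1.2) with $q=0$ is NP-hard to approximate within $n^{1-\epsilon}$, for every $\epsilon>0$.*

*Proof.* Claim 1 follows from Lemma 2.1.

For claim 2, we use

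$$(1-\alpha)(t-1)^2\le\alpha t^2+1-\alpha-t^{2\alpha}\le\alpha(t-1)^2 .$$

Comparisons of this kind are standard for Rényi divergences; see [17]. The left inequality is $t^{2\alpha}\le(2\alpha-1)t^2+(2-2\alpha)t$, an instance of the weighted AM–GM inequality. The right one is Bernoulli's inequality. The middle expression equals $\alpha(1-\alpha)\phi_\alpha(t^2)$, so the guarantee follows.

For hardness, let $T=0$ with probability $\zeta$, and $T=(1-\zeta)^{-1/2}$ otherwise. Independently, let $S^2=1-\zeta+\zeta/\sigma$ with probability $\sigma$, and $S^2=1-\zeta$ otherwise. This pair is admissible, and

$$\mathbb E\phi_\alpha(T^2)=\frac\zeta\alpha+O(\zeta^2),\qquad \lim_{\sigma\to0}\mathbb E\phi_\alpha(S^2)\ge\frac\zeta{1-\alpha}.$$

Thus (3.1) fails for $\mu=0$ and every $\lambda<\alpha/(1-\alpha)$, and Theorem 4.2 applies.

For claim 4, note that $\sum_i|\rho_i-1|=2\sum_i(1-\rho_i)_+$ and $(1-t)_+\le(1-t^2)_+\le2(1-t)_+$. This gives the guarantee. For hardness, consider two equally likely cases. In the first, $S=1-\zeta$ and $T\in\{0,1\}$ has mean $1-\zeta$. In the second, $S^2=1+2\zeta-\zeta^2$ and $T^2=1+\zeta$. The pair is admissible, and $\mathbb E|S^2-1|=(2-\zeta)\,\mathbb E|T^2-1|>0$. Theorem 4.2 applies again.

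For $\alpha\ge1$, the quotient $\phi_\alpha(t^2)/(t-1)^2$ extends to a positive continuous function on $[0,\infty)$. It grows like $\log t$ if $\alpha=1$, and like $t^{2\alpha-2}$ otherwise. Since $\rho_i\le n$ on $\mathcal X_+$, the guarantees in claim 3 follow.

The remaining lower bounds use a growing seed with $m=2$ and $K=a^2$, where $a$ is a large integer. Give $K-1$ types the outcomes $(1,1)$ and $(3,3)$. Give the last type the outcomes $(a,1/a)$ and $(1/a,a)$. The covariance of $\xi$ and $\eta$ is $1$ for each of the first types, and $-v$ for the last, where $v=(a-1/a)^2/4<K/4$. So (4.1) holds. Apply Lemmas 4.1 and 4.2 with both accuracy parameters equal to $1/2$. Then $n\le5N$.

In the satisfiable case, some point of $\mathcal X_+$ has all contributions in $[1,9]$. Hence $\Phi^*=O(1)$ and $\min F\le64n$.

On $Q$, an asset of the last type has $r_i=1+v-(z_i-\bar\xi_K)^2$. In the unsatisfiable case, these contributions have mean at least $1+v/2\ge K/8$. Now consider any point of $\mathcal X_+$, or any global minimizer of $F$. By Lemma 4.2, it has $\theta\le11$, while the assets of the last type have mean contribution at least $K/8-1$. These assets form a fraction at least $1/(5K)$ of the total. For large $K$, Jensen's inequality gives

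$$\Phi^*\ge\frac1{5K}\,\phi_\alpha\Big(\frac{K/8-1}{11}\Big),\qquad \min F\ge\frac n{5K}\Big(\frac K8-12\Big)^2 .$$

The resulting gaps are $\Omega(\log K)$ for $\alpha=1$, $\Omega(K^{\alpha-1})$ for $\alpha>1$, and $\Omega(K)$ for (1.2). The ratio $n/K$ is bounded by a fixed polynomial in the size of the formula. Taking $a$ to be a sufficiently high fixed power of that size brings $\log K/\log n$ as close to $1$ as desired. □

## 6 Global solution of the least-squares model

Theorem 5.1 rules out a good worst-case approximation of (1.2). We now consider instances whose solution is not too far from parity. A point $\bar x$ is *stationary* on a convex set if $\nabla F(\bar x)^T(x-\bar x)\ge0$ for all $x$ in that set. Since $\partial_\theta F(x,\theta(x))=0$, a stationary point of $F(\cdot)$ is also stationary for $F(\cdot,\theta(\bar x))$.

For $\tau>0$, put

$$f_\tau(t)=(\tau-t^2)^2,\qquad W_{\theta,\tau}(x)=2(\tau-\theta)x^T\Sigma x+q(x).$$

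Expanding the squares gives, on $\mathcal C$,

$$F(x,\theta)=\sum_i f_\tau(t_i(x))+W_{\theta,\tau}(x)+n(\theta^2-\tau^2). \tag{6.1}$$

Thus we can raise the target from $\theta$ to $\tau$ at the cost of a convex term.

**Lemma 6.1.** *Let $\bar x$ be stationary for $F(\cdot,\theta)$ on a convex set $\mathcal Y\subseteq\mathbb R^n_+$. Suppose that $\theta\le\tau$ and $0<r_i(\bar x)\le\tau$ for all $i$. With $\bar t_i=t_i(\bar x)$, every $x\in\mathcal Y\cap\mathcal C$ satisfies*

$$\sum_i f_\tau'(\bar t_i)\,(t_i(x)-\bar t_i)+W_{\theta,\tau}(x)-W_{\theta,\tau}(\bar x)\ge0. \tag{6.2}$$

*Proof.* Each $f_\tau'(\bar t_i)$ is nonpositive, each $t_i$ is concave, and $W_{\theta,\tau}$ is convex. The left-hand side is therefore convex on $\mathcal Y\cap\mathcal C$. It vanishes at $\bar x$, and by (6.1) its gradient there is $\nabla_xF(\bar x,\theta)$. Stationarity gives the claim. □

### 6.1 An algorithm for imbalance below 3

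Since $f_\tau''(t)=12t^2-4\tau$, the function $f_\tau$ is convex and nonincreasing on $[\sqrt{\tau/3},\sqrt\tau]$, and concave on $[0,\sqrt{\tau/3}]$. Let $h_\tau$ agree with $f_\tau$ on the first interval. Extend it to the left by its tangent line and to the right by zero. Then $h_\tau\in\mathcal H$, and

$$f_\tau(t)\le h_\tau(t)+(t^2-\tau)_+^2\qquad(t\ge0). \tag{6.3}$$

For $\theta\le\tau$, the following function is convex on $\mathcal X_+$:

$$G_{\theta,\tau}(x)=\sum_i h_\tau(t_i(x))+W_{\theta,\tau}(x).$$

On the simplex, $\theta(x)$ lies between $\theta_-=1/(n\,e^T\Sigma^{-1}e)$ and $\theta_+=\max_i\Sigma_{ii}/n$.

**Algorithm 1** Convex extension method

1. Given $\kappa\in[1,3)$ and $\epsilon\in(0,1)$, set $\delta=(3-\kappa)/6$ and $\nu=\epsilon\delta/135$.
2. For each $\tau=3\theta_+(1-\delta)^j$, $j=0,1,\dots$, with $\tau\ge(1-\delta)\theta_-$, and each integer multiple $\theta$ of $\nu\tau/n$ in $[0,\tau]$, minimize $G_{\theta,\tau}$ over $\mathcal X_+$ to accuracy $\nu\tau^2$.
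3. Return the computed point $\hat x$ with the smallest value of $F$.

**Theorem 6.1.** *Algorithm 1 runs in time polynomial in the input size, $1/\epsilon$ and $1/(3-\kappa)$. For every stationary point $\bar x$ of (1.2) with imbalance at most $\kappa$,*

$$F(\hat x)\le F(\bar x)+\epsilon\,\theta(\bar x)^2 .$$

*In particular, it solves (1.2) globally to this accuracy whenever some global minimizer has imbalance at most $\kappa$.*

*Proof.* The running time follows because $\log(\theta_+/\theta_-)$ is polynomially bounded in the input size.

Write $\bar r_i=r_i(\bar x)$ and $\bar\theta=\theta(\bar x)$. Since $3\bar r_{\min}\in[\theta_-,3\theta_+]$, some grid value $\tau$ lies in $[3(1-\delta)\bar r_{\min},\,3\bar r_{\min}]$. Using $\kappa/3=1-2\delta\le(1-\delta)^2$, we obtain

$$\tau/3\le\bar r_i\le(1-\delta)\tau\qquad\text{for all }i. \tag{6.4}$$

Choose the grid value $\theta$ with $0\le\bar\theta-\theta<\nu\tau/n$, and let $x$ be the point computed for $(\theta,\tau)$. Write $t_i=t_i(x)$ and $\bar G=G_{\bar\theta,\tau}$. We have $G_{\theta,\tau}(y)-\bar G(y)=2(\bar\theta-\theta)y^T\Sigma y\ge0$, so

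$$\bar G(x)\le G_{\theta,\tau}(x)\le G_{\theta,\tau}(\bar x)+\nu\tau^2\le\bar G(\bar x)+3\nu\tau^2. \tag{6.5}$$

By (6.4), the functions $h_\tau$ and $f_\tau$ have the same value and derivative at each $\bar t_i$. Define the nonnegative functions

$$b_i(t)=h_\tau(t)-h_\tau(\bar t_i)-h_\tau'(\bar t_i)(t-\bar t_i).$$

Lemma 6.1 and (6.5) give $\sum_i b_i(t_i)\le3\nu\tau^2$. For $t\ge\sqrt\tau$, the function $b_i$ is affine with slope $4\bar t_i(\tau-\bar r_i)\ge2\delta\tau^{3/2}$. Thus the numbers $\sigma_i=(t_i/\sqrt\tau-1)_+$ satisfy

$$\sum_i\sigma_i\le\frac{3\nu}{2\delta}\le1 .$$

Consequently,

$$\sum_i(t_i^2-\tau)_+^2=\tau^2\sum_i(2\sigma_i+\sigma_i^2)^2\le9\tau^2\sum_i\sigma_i\le\frac{27\nu}{2\delta}\tau^2 .$$

Combining this with (6.1), (6.3) and (6.5), and using $\delta\le1/3$ and $\tau\le3\bar\theta$, we get

$$F(\hat x)-F(\bar x)\le F(x,\bar\theta)-F(\bar x,\bar\theta)\le3\nu\tau^2+\frac{27\nu}{2\delta}\tau^2\le\frac{135\nu}\delta\,\bar\theta^2=\epsilon\bar\theta^2 .\qquad\square$$

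### 6.2 Hardness for imbalance above 3

**Theorem 6.2.** *For every $\kappa>3$ there is an $\epsilon_0>0$ for which the following task is NP-hard. Given a box instance of (1.2) with $q=0$, in which every global minimizer $x^*$ has imbalance at most $\kappa$, find $x\in\mathcal X$ with*

$$F(x)\le F(x^*)+\epsilon_0\,n\,\theta(x^*)^2 .$$

*Proof.* Choose a rational $s>0$ with $3<s^2<\kappa$. Then choose a rational $\sigma\in(0,1/2)$ with $\sigma^2<s^2-3$ and $s^2/(1-\sigma)^2<\kappa$. For a rational $\sigma'\in(0,\sigma)$, take two types with outcomes

$$(1\pm\sigma,\ 1\pm\sigma)\qquad\text{and}\qquad(s\pm\sigma',\ s\mp\sigma').$$

Their covariances are $\sigma^2$ and $-\sigma'^2$, so they form a seed.

Let $v_1$ be the variance of the mixture that gives weight $1/3$ to the law of $\xi\eta$ and weight $2/3$ to the point $1$. Define $v_0$ in the same way from $\bar\xi\bar\eta$. As $\sigma'\to\sigma$, the difference of the two means tends to zero, and

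$$v_0-v_1\to\frac16\Big[1+s^4-(1+6\sigma^2+\sigma^4)-(s^2-\sigma^2)^2\Big]=\frac{\sigma^2(s^2-3-\sigma^2)}3>0 .$$

Fix $\sigma'$ such that $v_0>v_1$, and apply Lemmas 4.1 and 4.2 with small $\delta$ and $\epsilon$.

By claim 1 of Lemma 4.1 and claim 4 of Lemma 4.2, all contributions at a global minimizer lie in $[(1-\sigma)^2-\epsilon,\ s^2+\epsilon]$. Hence its imbalance and $\theta(x^*)$ are both at most $\kappa$, whether or not the formula is satisfiable.

The quantity $F/n$ is the empirical variance of the contributions. In the satisfiable case, $F(x^*)/n\le v_1+o(1)$. In the unsatisfiable case, (4.4) and claim 4 of Lemma 4.2 give $F(x^*)/n\ge v_0-o(1)$. With $\epsilon_0=(v_0-v_1)/(2\kappa^2)$ and $\delta,\epsilon$ sufficiently small, the value $F(x)$ distinguishes the two cases. □

### 6.3 A certificate of global optimality

For the scale-free objective $D(x)=\frac1n\sum_i(\rho_i(x)-1)^2$, the output of a local method can sometimes be certified by inspection, with no SOS relaxation.

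**Theorem 6.3.** *Every stationary point of $D$ on $\mathcal X$ with imbalance at most $3/2$ minimizes $D$ on $\mathcal X_+$. No larger constant has this property, even for box instances with $\Sigma=I$.*

*Proof.* Let $\bar x$ be such a point, and take $q=0$. For $x\ne0$,

$$\min_{c>0}F(cx,1)=\frac{nD(x)}{1+D(x)},\qquad\text{attained at }c^2=\frac{\sum_i r_i(x)}{\sum_i r_i(x)^2}. \tag{6.6}$$

Let $\bar y$ be the optimal multiple of $\bar x$. Differentiating (6.6) shows that $\nabla_xF(\bar y,1)$ is a positive multiple of $\nabla D(\bar x)$. Since $D$ is homogeneous of degree zero, $\nabla D(\bar x)^T\bar x=0$. It follows that $\bar y$ is stationary for $F(\cdot,1)$ on $\operatorname{cone}(\mathcal X)$. The formula for $c$ also gives $\tau:=\max_i r_i(\bar y)\ge1$.

For $y\in\operatorname{cone}(\mathcal X_+)$, write $t_i=t_i(y)$ and $\bar t_i=t_i(\bar y)$. By (6.1) and Lemma 6.1,

$$\begin{aligned}F(y,1)-F(\bar y,1)&\ge\sum_i\big[f_\tau(t_i)-f_\tau(\bar t_i)-f_\tau'(\bar t_i)(t_i-\bar t_i)\big]\\&=\sum_i(t_i-\bar t_i)^2\big(t_i^2+2t_i\bar t_i+3\bar t_i^2-2\tau\big).\end{aligned}$$

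The bound on the imbalance says that $3\bar t_i^2\ge2\tau$, so the sum is nonnegative. The first assertion now follows from (6.6).

For sharpness, take $\Sigma=I$ and a rational $s>0$ with $s^2>3/2$. Let $m+1$ assets have free nonnegative weights with sum $m+1$, and fix every other weight at $s$. Normalizing the total weight does not change $D$. The point whose free weights all equal $1$ is stationary by symmetry, and its imbalance is $s^2$. As $n\to\infty$ with $m$ fixed,

$$ns^4D(x)\to\sum_{i\text{ free}}f_{s^2}(x_i).$$

Changing the free weights to $(0,1+1/m,\dots,1+1/m)$ changes this limit by $3-2s^2+O(1/m)$. For large $m$, and then large $n$, the stationary point is therefore not globally optimal. □

## 7 Concluding remarks

Two properties account for all guarantees of the form $\lambda\Phi^*+\mu$ that are attainable in polynomial time for (1.3): the square root of each risk contribution is concave, and the total risk is convex. The same properties give the sharp constants $3$ and $3/2$ for least squares. When the loss can be chosen freely, the Hellinger distance has the advantage that its global minimizer is computable under arbitrary linear constraints.

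Our results concern long-only portfolios and individual risk contributions. The hard box instances use fixed holdings and covariance matrices that may be ill-conditioned and have entries of both signs, so better guarantees may hold for nonnegative covariances. We have not treated the endpoint $\kappa=3$. Finally, the threshold is a worst-case statement. The tightly constrained five-asset example of [2] has imbalance about $10$, yet local methods find its global minimum.
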